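# Localization of Finite-gain Closed-loop Responses: From Centralized to Distributed Control of Nonlinear Networks with Property A

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks call for controllers that read only nearby sensors and keep the effect of each disturbance close to its source. We determine on which graphs such controllers exist whenever a centralized one does. We consider discrete-time nonlinear networks with nearest-neighbor coupling on graphs of bounded degree, and additive disturbances on states, measurements and inputs. The only assumption on the dynamics is that some centralized output-feedback controller achieves an $\ell_p$-gain $\gamma$, with $1\le p<\infty$, from the disturbances to all signals in the loop.

If the graphs have Yu's property A, as trees, planar graphs and lattices do, we construct a controller with gain $24\gamma^2$ whose range and memory do not depend on the size of the network. Its responses decay exponentially in space and time. Deterministic controllers cannot avoid the quadratic loss, even on paths. The gain $\gamma+\varepsilon$ is nevertheless attained on any fixed horizon, and it is attained in the mean on the infinite horizon if the nodes share a random clock that is independent of the disturbances. Conversely, every class of bounded-degree graphs without property A carries piecewise linear networks with uniformly bounded centralized gain, for which no fixed number of communication rounds per time step keeps the gain bounded.

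The main tool is an approximate superposition principle for nonlinear closed-loop maps. The controllers are discontinuous in general, and our bounds on their range are large.

## 1 Introduction

A basic question in the control of networks is how far information has to travel. For linear systems much is known. Optimal controllers of spatially invariant plants decay with distance (Bamieh et al., 2002), and related results hold for heterogeneous plants (Motee and Sun, 2017). On graphs of subexponential growth, a truncation of the centralized linear-quadratic regulator is stabilizing and nearly optimal, with a radius that does not depend on the number of nodes (Shin et al., 2023). System Level Synthesis (SLS) designs a localized response to each local disturbance and adds these responses up (Wang et al., 2018; Anderson et al., 2019). Zhou and Matias (2026) give size-independent guarantees for this approach in the linear-quadratic case.

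The closed-loop viewpoint has been carried over to nonlinear systems by Ho (2020) for state feedback and by Galimberti et al. (2025) for output feedback. The latter work gives distributed controllers for incrementally stable plants whose input-output operator is sparse. It also localizes disturbances when that operator is sparse and the input disturbance is measured. Saccani et al. (2026) build distributed performance-boosting controllers by composing the gains of local operators. These methods offer structures within which stability is certified. They do not say whether a network that can be stabilized at all can be stabilized with local information.

Two obstacles separate this question from the linear theory. Firstly, a nonlinear centralized controller need not depend weakly on distant measurements, so it cannot be truncated. Decay of sensitivity is known near regular solutions of nonlinear programs (Shin et al., 2022), and it serves as a hypothesis for approximating nonlinear value functions (Sperl et al., 2025). Shin et al. (2023, Remark 3.11) point out that such arguments are local, and leave the nonlinear case open. Secondly, responses to different disturbances cannot be added, which removes the mechanism behind SLS.

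### 1.1 Contributions and outline

We answer the question for finite-gain stabilization. We do not assume open-loop stability, incremental stability, weak coupling, convexity or continuity, and no disturbance is measured. Section 2 introduces the model and property A.

In Section 3 we prove a substitute for superposition on graphs with property A (Theorem 1). Suppose that, for each ball of a suitable radius, some controller copes with the disturbances inside that ball. Then these controllers can be merged into one controller of bounded range that copes with all disturbances. On a fixed horizon, the loss in gain is arbitrarily small.

Section 4 treats the infinite horizon. Its main result, Theorem 2, turns a centralized gain $\gamma$ into a distributed gain $24\gamma^2$ with exponential disturbance localization. Theorem 3 shows that the order $\gamma^2$ is exact for deterministic controllers. Theorem 4 recovers $\gamma+\varepsilon$ in the mean by restarting at random times.

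In Section 5 we prove that property A is also necessary (Theorem 5). On expanders, a bounded gain can require a number of communication rounds of the order of the diameter. The longer proofs are deferred to the appendices.

### 1.2 Notation

We fix $p\in[1,\infty)$ and an integer $\Delta\ge2$. Graphs $\Gamma=(V,E)$ are finite and undirected, have degree at most $\Delta$, and come with an ordering of $V$. Distances and diameters refer to shortest paths in $\Gamma$. The set of nodes within distance $r$ of $A\subseteq V$ is $\mathcal N_r(A)$, and $\mathcal N(i)=\mathcal N_1(i)$. Note that $|\mathcal N_r(i)|\le(\Delta+1)^r$.

For a signal $\mathbf z$, the value at node $i$ and time $t$ is $z^i_t$. Signals are stacked as $(\mathbf x;\mathbf y)$. We write $\|\cdot\|$ for the $p$-norm over all coordinates, nodes and times under consideration, and $\|\cdot\|_J$ when time is restricted to a set $J$. The *support* of a signal is the set of nodes at which it is nonzero at some time. The signal $\mathbf z1_A$ equals $\mathbf z$ on $A$ and vanishes elsewhere, and $\mathbf z1_{\ge s}$ is defined in the same way in time. We set $\operatorname{sgn}0=1$.

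## 2 Operator representation of networks and their closed-loop maps

### 2.1 System model

A *network* on $\Gamma$, in feedback with a causal controller $\mathbf K$, is described for $t=0,1,\dots$ by

$$
\begin{aligned}
x^i_t&=f^i_t(x_{t-1},u_{t-1})+w^i_t,\\
y^i_t&=h^i_t(x_t)+v^i_t,\\
u^i_t&=K^i_t(y_{t:0})+d^i_t .
\end{aligned}\tag{1}
$$

The maps $f^i_t$ and $h^i_t$ depend only on the variables of the nodes in $\mathcal N(i)$ and are otherwise arbitrary. We set $f_0=0$, so that $w_0$ is the unknown initial state. Local dimensions are arbitrary, and a node may lack sensors or actuators. The controller output is $\mathbf u^{\mathrm o}=\mathbf K\mathbf y$.

Let $\mathbf z=(\mathbf x;\mathbf y;\mathbf u)$ and $\mathbf e=(\mathbf w;\mathbf v;\mathbf d)$. Define the operator $\mathbf F$ by

$$(\mathbf F\mathbf z)_t=\big(f_t(x_{t-1},u_{t-1});\,h_t(x_t)\big).$$

### 2.2 Closed-loop maps

As in Galimberti et al. (2025, Proposition 1), the closed-loop map $\mathbf e\mapsto\mathbf z$ is a causal bijection with the explicit inverse

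$$\mathbf e=\mathbf z-(\mathbf F\mathbf z;\mathbf K\mathbf y).\tag{2}$$

We call $(\mathbf z,\mathbf e)$ a *trajectory* of $\mathbf K$. By (2), every signal $\mathbf z$ is a response to some disturbance. We may therefore cut and paste responses, provided that we estimate the disturbance this requires.

**Definition 1 (Gain).** Let $\gamma\ge1$. A controller *has gain $\gamma$ on $[0,T]$* if all its trajectories satisfy $\|\mathbf z\|_{[0,T]}\le\gamma\|\mathbf e\|_{[0,T]}$. It *has gain $\gamma$* if this holds for every $T$. It *has gain $\gamma$ on $[0,T]$ for the patch $A$* if the inequality holds whenever $\mathbf e$ is supported in $A$.

By causality, a gain on $[0,T]$ also holds on shorter horizons. All the regularity that we need follows from the existence of a finite gain.

**Proposition 1.** *Suppose that, for each $k\in V$, a controller $\mathbf K^k$ has gain $\gamma$ on $[0,T]$ for the patch $\mathcal N_2(k)$. Then, on $[0,T]$, one has $\mathbf F\mathbf 0=\mathbf 0$, $\mathbf K^k\mathbf 0=\mathbf 0$ and*

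$$\|(\mathbf F\mathbf z)^i\|\le L\|\mathbf z1_{\mathcal N(i)}\|,\qquad L=\gamma(\gamma+2).\tag{3}$$

*Moreover, $\mathbf F(\mathbf z+\mathbf z')=\mathbf F\mathbf z+\mathbf F\mathbf z'$ if the supports of $\mathbf z$ and $\mathbf z'$ are at distance at least $3$.*

*Proof.* The response to $\mathbf e=\mathbf 0$ is zero, which gives the first two claims. Let $\bar x$ and $\bar u$ be supported in $\mathcal N(i)$, and use $\mathbf K^i$. The single impulse $w_t=\bar x$ yields $y_t=h_t(\bar x)$, so $\|h_t(\bar x)\|\le\gamma\|\bar x\|$. The single impulse $e_{t-1}=(\bar x;-h_{t-1}(\bar x);\bar u)$ is supported in $\mathcal N_2(i)$. It yields $y_{t-1}=0$, $u_{t-1}=\bar u$ and $x_t=f_t(\bar x,\bar u)$. Hence $\|f_t(\bar x,\bar u)\|\le\gamma(\gamma+1)\|(\bar x;\bar u)\|$, and (3) follows. For the last claim, each $\mathcal N(i)$ meets at most one of the two supports. $\square$

### 2.3 Distributed controllers and interconnection graphs

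**Definition 2 (Information constraints).** A controller is *$R$-hop* if $K^i_t$ depends only on measurements taken in $\mathcal N_R(i)$. It is *$R$-round* if $K^i_t$ depends only on those $y^j_s$ with $\operatorname{dist}(i,j)\le R(t-s+1)$.

The second class contains the first. It also contains every scheme in which neighbors exchange arbitrary messages $R$ times per sampling interval. Our constructions are $R$-hop, while our lower bounds hold for $R$-round controllers. Since the network is finite, the issue is whether $R$ and the gain can both be bounded uniformly over a class of graphs.

**Definition 3 (Property A; Yu, 2000).** A class $\mathcal G$ of graphs has *property A* if for every $\varepsilon>0$ there is an $r$ with the following property. Each $\Gamma\in\mathcal G$ admits probability vectors $(\xi_i)_{i\in V}$ on $V$ such that $\xi_i$ is supported in $\mathcal N_r(i)$ and $\|\xi_i-\xi_j\|_1\le\varepsilon$ for every edge $ij$.

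**Example 1.** Definition 3 is the finite-graph formulation used by Elek (2020). That paper shows that, at bounded degree, planar graphs and all other proper minor-closed classes have property A. This includes trees of exponential growth. Classes of uniformly subexponential growth, such as subgraphs of a lattice $\mathbb Z^n$, also have property A (Tu, 2001). Expanders do not.

Property A allows one to capture nearly all of any weight by small, well-separated clusters. This is the metric sparsification property of Chen et al. (2008); see Sako (2014) for the equivalence. We need a version in which the clusters are computed locally.

**Proposition 2 (Local sparsification).** *Let $\mathcal G$ have property A. For every integer $W\ge1$ and every $\eta>0$ there are integers $D$ and $\rho$ such that each $\Gamma\in\mathcal G$ admits a map from weights $a\in[0,\infty)^V$ to sets $S(a)\subseteq V$ with the following properties.*

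1. *Join two nodes of $S(a)$ if their distance is at most $W$. The resulting connected components, called clusters, have diameter at most $D$.*
2. *$\sum_{i\notin S(a)}a_i\le\eta^p\sum_{i\in V}a_i$.*
3. *Whether $i\in S(a)$ depends only on the weights in $\mathcal N_\rho(i)$.*

Appendix A contains the proof.

## 3 A superposition principle for nonlinear closed-loop maps

For a finite family of signals $\mathbf a^\alpha$, write $|||\mathbf a^\bullet|||_J=(\sum_\alpha\|\mathbf a^\alpha\|_J^p)^{1/p}$. In this section all signals are defined on $[0,T]$.

**Theorem 1.** *Let $\mathcal G$ have property A. For all $\gamma\ge1$, $T\ge0$ and $\varepsilon>0$ there are $r$ and $R$ for which the following holds. Take any network on a graph of $\mathcal G$, and controllers $\mathbf K^k$, $k\in V$, such that $\mathbf K^k$ has gain $\gamma$ on $[0,T]$ for the patch $\mathcal N_r(k)$.*

*Then there is an $R$-hop controller $\bar{\mathbf K}$ with this property. For each of its trajectories $(\mathbf z,\mathbf e)$ there are nodes $k_\alpha$ and trajectories $(\mathbf z^\alpha,\mathbf e^\alpha)$ of $\mathbf K^{k_\alpha}$, with $\mathbf e^\alpha$ supported in $\mathcal N_r(k_\alpha)$, such that for every $J\subseteq[0,T]$*

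$$\|\mathbf z\|_J\le|||\mathbf z^\bullet|||_J+\varepsilon\|\mathbf e\|,\qquad |||\mathbf e^\bullet|||_J\le\|\mathbf e\|_J+\varepsilon\|\mathbf e\|.\tag{4}$$

The proof is in Appendix B. By (4), the controller $\bar{\mathbf K}$ has gain $\gamma(1+\varepsilon)+\varepsilon$ on $[0,T]$. Taking all the $\mathbf K^k$ equal gives the following.

**Corollary 1.** *Let $\mathcal G$ have property A. For all $\gamma$, $T$ and $\varepsilon>0$ there is an $R$ such that, on any network on a graph of $\mathcal G$, if some controller has gain $\gamma$ on $[0,T]$, then some $R$-hop controller has gain $\gamma+\varepsilon$ on $[0,T]$.*

We now describe $\bar{\mathbf K}$. A partition fixed in advance would not do, because the disturbance could be concentrated on its boundaries. Instead, the controller forms *cells* around the places where it measures activity, and keeps them separated by quiet corridors. The cells grow as new data arrive. The corridors are initially so wide that two cells never merge before time $T$.

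Each cell runs its own copy of a patch controller. This copy may ask for inputs far from the cell. Such inputs are applied to a private noise-free simulation, whose outputs are returned to the copy.

Fix a small $\eta>0$ and let $m=\lceil\eta^{-p}\rceil$. Starting from $W_{T+1}=6$, define backwards in time

$$\sigma_t=3W_t+2D_t,\qquad W_{t-1}=(2m+1)\sigma_t,\tag{5}$$

where $D_t$, $\rho_t$ and the map $S_t$ are given by Proposition 2 for $(W_t,\eta)$. A cell $\alpha$ consists of a node set $A^\alpha$, an anchor $k_\alpha$, a record $\mathbf y^\alpha$ and a simulated signal $\hat{\mathbf z}^\alpha=(\hat{\mathbf x}^\alpha;\hat{\mathbf y}^\alpha;\hat{\mathbf u}^\alpha)$.

**Algorithm 1 (Implementation of $\bar{\mathbf K}$).** Start with no cells. For $t=0,\dots,T$:

1. *Grow.* Compute the clusters of $S_t(a)$ for $a_i=\|y^i_t\|^p$. Add each cluster that is within distance $W_t$ of an existing set $A^\alpha$ to that cell. Every other cluster founds a new cell, anchored at its first node, with all past signals equal to zero. Call the resulting node sets $C^\alpha_t$.

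2. *Query.* For each cell compute
$$\hat x^\alpha_t=f_t(\hat x^\alpha_{t-1},\hat u^\alpha_{t-1}),\qquad \hat y^\alpha_t=h_t(\hat x^\alpha_t),$$
$$y^\alpha_t=y_t1_{C^\alpha_t}+\hat y^\alpha_t,\qquad U^\alpha_t=K^{k_\alpha}_t(y^\alpha_{t:0}).$$

3. *Cut.* Among the $m$ shells $\mathcal N_{(q+1)\sigma_{t+1}}(C^\alpha_t)\setminus\mathcal N_{q\sigma_{t+1}}(C^\alpha_t)$, $0\le q<m$, select the first on which $U^\alpha_t$ has least norm. Set $A^\alpha=\mathcal N_{q\sigma_{t+1}}(C^\alpha_t)$ and split
$$U^\alpha_t=U^\alpha_t1_{A^\alpha}+b^\alpha_t+\hat u^\alpha_t,$$
where $b^\alpha_t$ is the part on the selected shell and $\hat u^\alpha_t$ is the part beyond it.

4. *Act.* Apply $u^{\mathrm o}_t=\sum_\alpha U^\alpha_t1_{A^\alpha}$, and discard $b^\alpha_t$.

**Remark 1 (Relation with existing results).** In linear SLS, synthesis can split into one problem for each disturbance location (Wang et al., 2018). Theorem 1 gives a nonlinear counterpart, in which the controllers of overlapping patches need not agree in any way. If the patch controllers read and act within a bounded distance of their anchors, each cell simulates a bounded number of nodes.

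Cutting a graph where little weight lies goes back to Baker (1994) for static optimization. The absorption of small clusters by distant large cells is modeled on the union theorem of Bell and Dranishnikov (2001). Here the cuts must in addition be chosen causally, from noisy outputs, against a disturbance that knows the algorithm.

## 4 Distributed stabilization and disturbance localization

### 4.1 The case of deterministic controllers

The corridors are used up at time $T$, so the controller has to be restarted. A restart treats the current state as a new disturbance. To keep this from destabilizing the loop, we first make the centralized controller forget the initial state within a known time.

**Proposition 3.** *For every $\gamma\ge1$ there is a $T\ge1$, depending only on $\gamma$ and $p$, with the following property. If a network has a controller with gain $\gamma$ on $[0,T]$, then it has a controller whose trajectories on $[0,T]$ satisfy*

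$$\|\mathbf z\|\le3\gamma\|\mathbf e\|,\qquad\|z_T\|\le\tfrac14\|\mathbf e\|+\gamma\|\mathbf e\|_{[1,T]}.\tag{6}$$

The proof, given in Appendix C, adapts the classical passage from summability to exponential decay (Datko, 1972). The controller here cannot see the state and may have infinite memory. We can now state the main positive result.

**Theorem 2.** *Let $\mathcal G$ have property A and let $\gamma\ge1$. There are $R$ and $T$, depending only on $\mathcal G$, $\gamma$ and $p$, for which the following holds. If a network on a graph of $\mathcal G$ has a controller with gain $\gamma$, then it has an $R$-hop controller with gain $24\gamma^2$ that uses only the last $T$ measurement samples.*

*Moreover, let $J_k=[kT,(k+1)T)$ and $\kappa=(R+2)T$. Every trajectory of this controller satisfies, for all $A\subseteq V$ and $k\ge0$,*

$$\|\mathbf z1_A\|_{J_k}\le12\gamma^2\sum_{j=0}^k2^{j-k}\,\big\|\mathbf e1_{\mathcal N_{\kappa(k-j+1)}(A)}\big\|_{J_j}.\tag{7}$$

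*For a time-invariant network, the controller can be chosen $T$-periodic.*

Appendix D contains the proof. With $A=V$, inequality (7) shows that the response to an initial state decays exponentially. It also has the following spatial consequences.

**Corollary 2 (Disturbance localization).** *Consider the controller of Theorem 2.*

1. *If the support of $\mathbf e$ is at distance greater than $n\kappa$ from $A$, for an integer $n\ge0$, then $\|\mathbf z1_A\|\le24\gamma^2\,2^{-n}\|\mathbf e\|$.*
2. *If $\mathcal G$ has uniformly subexponential growth, then $\sup_{i,t}\|z^i_t\|\le C\sup_{i,t}\|e^i_t\|$, where $C$ depends only on $\mathcal G$, $\gamma$ and $p$.*

*Proof.* In the first case, the terms of (7) with $k-j<n$ vanish, and Young's convolution inequality applies. In the second, take $A=\{i\}$ and note that $\sum_q2^{-q}\big(T|\mathcal N_{\kappa(q+1)}(i)|\big)^{1/p}$ is uniformly bounded. $\square$

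Thus, on a lattice, a centralized energy bound already implies that local control can keep every node bounded under persistent noise acting on all nodes.

**Remark 2 (Relation with Galimberti et al., 2025).** The distributed results of that paper require a sparse input-output operator, so that $\mathbf y^i$ is unaffected by distant inputs at all times. When states are coupled as in (1), this operator is typically dense. Theorem 2 allows such coupling, unstable dynamics and unmeasured disturbances. On the other hand, (7) gives exponential decay relative to the zero trajectory, rather than exact confinement. Table 1 summarizes the comparison.

**Table 1.** Comparison with other works.

| Work | Dynamics | Main hypotheses | Conclusion |
|---|---|---|---|
| Wang et al. (2018) | Linear | Locality constraints are feasible | Localized, separable synthesis |
| Shin et al. (2023) | Linear, state feedback | Uniform stabilizability and detectability; subexponential growth | Truncated regulator is stabilizing and nearly optimal |
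| Galimberti et al. (2025) | Nonlinear, output feedback | Sparse input-output operator, with incremental stability or measured disturbances | Distributed implementation or localization, respectively |
| This paper | Nonlinear, output feedback | A centralized finite gain; property A | Bounded-range stabilization and exponential localization |

### 4.2 The quadratic loss is unavoidable

In view of Corollary 1, one might expect the gain in Theorem 2 to approach $\gamma$ as $R$ grows. This fails on the simplest graphs.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $M\ge1$ and $n\ge2$, some time-invariant, Lipschitz, piecewise linear network on the path with $2n$ nodes has the following properties.*

1. *It has a controller with gain $CM$.*
2. *If $R<2n-1$, no deterministic $R$-round controller has a gain smaller than $M^2/16$.*

The construction is in Appendix E. The two ends of the path play the game of Clauser et al. (1969), which cannot always be won without communication. Their answers are then carried toward the middle, where they are checked. The disturbance doubles the signal amplitude at each step, so a wrong answer is never cheap to repair.

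Theorems 2 and 3 show that, on any class with property A that contains the paths, the worst-case deterministic distributed gain is of order exactly $\gamma^2$.

### 4.3 Controllers equipped with a random clock

A *randomized* controller depends on a random seed known to all nodes. It has *mean gain* $\gamma$ if $(\mathbb E\|\mathbf z\|^p)^{1/p}\le\gamma\|\mathbf e\|$ for every fixed disturbance $\mathbf e$. In particular, the disturbance may not depend on the seed.

**Theorem 4.** *Let $\mathcal G$ have property A. For all $\gamma\ge1$ and $\varepsilon>0$ there is an $R$ such that every network on a graph of $\mathcal G$ that has a controller with gain $\gamma$ has a randomized $R$-hop controller with mean gain $\gamma+\varepsilon$. The only randomness is a common sequence of restart times.*

See Appendix F for the proof.

## 5 Necessity of property A

Let $\psi(a,b)=\frac12(|a+b|-|a-b|)=\operatorname{sgn}(ab)\min(|a|,|b|)$. For a graph $\Gamma$ and $M\ge1$, define the network $\Sigma_M(\Gamma)$ with scalar states and inputs by

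$$
\begin{aligned}
h^i(x)&=\big(\psi(x^i,x^j)\big)_{j\in\mathcal N(i)},\\
f^i(x,u)&=\tfrac12x^i+M\,\psi\big(x^i,\ \|h^i(x)-h^i(u)\|_\infty\big).
\end{aligned}\tag{8}
$$

This network is time-invariant, Lipschitz and piecewise linear. Its sensors report magnitudes and relative signs. The state contracts when the input reproduces it up to a global sign, and is amplified near edges where the input has the wrong relative sign.

**Proposition 4.** *The following statements hold.*

1. *$\Sigma_M(\Gamma)$ has a controller with gain $C_\Delta M$, where $C_\Delta$ depends only on $\Delta$.*
2. *Suppose that $\Sigma_M(\Gamma)$ has an $R$-round controller, possibly randomized, with mean gain $\bar\gamma$. Let $n=\max\{1,\lceil\log_2\bar\gamma\rceil\}$. Then there are probability vectors $\xi_i$ supported in $\mathcal N_{(R+2)n}(i)$ such that, for every edge $ij$,*
$$\|\xi_i-\xi_j\|_1\le\varepsilon_M:=8\big/\sqrt{\log_2(2M+1)}.$$

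Appendix G contains the proof. Since $\varepsilon_M$ depends on neither $R$ nor $\bar\gamma$, we obtain a characterization.

**Theorem 5.** *For a class $\mathcal G$ of graphs of degree at most $\Delta$, the following are equivalent.*

1. *$\mathcal G$ has property A.*
2. *For every $\gamma$ there are $R$ and $\bar\gamma$ such that each network on a graph of $\mathcal G$ that has a controller with gain $\gamma$ has an $R$-hop controller with gain $\bar\gamma$.*
3. *For every $M$ there are $R$ and $\bar\gamma$ such that each $\Sigma_M(\Gamma)$, $\Gamma\in\mathcal G$, has a possibly randomized $R$-round controller with mean gain $\bar\gamma$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$. The first part of Proposition 4 gives $2\Rightarrow3$. The second part gives $3\Rightarrow1$, because $\varepsilon_M\to0$ as $M\to\infty$. $\square$

**Corollary 3 (Expanders).** *Suppose that at least $\varphi|A|$ edges leave each $A\subseteq V$ with $|A|\le|V|/2$, and that $\varepsilon_M<2\varphi/\Delta$. Then the mean gain of any $R$-round controller for $\Sigma_M(\Gamma)$ satisfies*

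$$\bar\gamma\ge\tfrac12\big(|V|/2\big)^{1/((R+2)\log_2(\Delta+1))}.$$

*Proof.* Take $n$ and $\xi$ from Proposition 4, and suppose that $(\Delta+1)^{(R+2)n}\le|V|/2$. Each function $i\mapsto\xi_i(k)$ is then supported on at most $|V|/2$ nodes. Apply the expansion bound to its level sets, integrate over the level, and sum over $k$. This gives

$$\varphi|V|\le\sum_{ij\in E}\|\xi_i-\xi_j\|_1\le\varepsilon_M\Delta|V|/2,$$

a contradiction. Hence $(\Delta+1)^{(R+2)n}>|V|/2$, and the claim follows from $2^n\le2\bar\gamma$. $\square$

On expanders, a bounded gain for (8) therefore requires $R$ to grow like $\log|V|$, which is the order of the diameter.

**Remark 3 (Relation with static coordination problems).** Recovering signs from relative measurements is a synchronization problem. El Alaoui and Montanari (2021) relate the quality of local estimators for such problems to amenability, and Hutchcroft et al. (2026) relate efficient local coordination to network geometry. The static step of our proof turns unbiased local sign choices into probability vectors. It uses the Shapley effects of Owen (2014), in the spirit of the latter work. A static obstruction alone would not bound the gain, since a controller might correct its errors later. The dynamics (8) and a logarithmic potential force these errors to accumulate.

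## 6 Conclusions

For nonlinear networks of the form (1) on graphs of bounded degree, centralized finite-gain stabilizability implies stabilizability with uniformly bounded range and gain exactly when the graphs have property A. On such graphs disturbances can also be localized. The worst-case cost is a squaring of the gain, and a shared random clock removes this cost in the mean.

The results have several limitations. The recursion (5) produces ranges far too large for direct use, and we do not know the best dependence of $R$ on $\gamma$. Algorithm 1 switches discontinuously and does not provide incremental stability. When it is built from a centralized controller, each cell reads local data but evaluates a model of the whole network. Finally, by Proposition 1, a finite gain forces linear growth of the dynamics, so superlinear systems call for another notion of gain.

A natural next step is to train the patch controllers of Theorem 1 separately, using stable-by-design parametrizations where they apply, and to find a merging rule with a practical range.

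## A Proof of Proposition 2

We combine correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019) with the distributed method of conditional expectations (see Ghaffari et al., 2018).

**(1) A random set.** Take $r$ and $\xi$ from Definition 3 with tolerance $\eta^p/(2W(\Delta+1)^W)$. Let $\tau_k$, $k\in V$, be independent exponential variables of mean one. The *leader* of $i$ is the node $k$ in the support of $\xi_i$ that minimizes $\tau_k/\xi_i(k)$.

If $k$ lies in the supports of $\xi_i$ and $\xi_j$, the probability that it leads both $i$ and $j$ is

$$\Big(\sum_l\max\Big\{\frac{\xi_i(l)}{\xi_i(k)},\frac{\xi_j(l)}{\xi_j(k)}\Big\}\Big)^{-1}\ge\frac{\min\{\xi_i(k),\xi_j(k)\}}{\sum_l\max\{\xi_i(l),\xi_j(l)\}}.$$

Put $\delta=\|\xi_i-\xi_j\|_1$ and sum over $k$. The two leaders agree with probability at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$.

Let $S$ be the set of nodes $i$ such that all nodes of $\mathcal N_W(i)$ have the same leader. A union bound gives $\mathbb P(i\notin S)\le\eta^p/2$. Ties have probability zero and $V$ is finite. We may therefore round the $\tau_k$ to finitely many values, breaking ties by the ordering of $V$, while keeping $\mathbb P(i\notin S)\le\eta^p$ for all $i$.

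For every outcome, two nodes of $S$ within distance $W$ have the same leader. Hence each cluster has a single leader, and its diameter is at most $D=2r$.

**(2) Derandomization.** Let $s=r+W$. The event $i\notin S$ depends only on the $\tau_k$ with $k\in\mathcal N_s(i)$. Color $V$ with $\chi=(\Delta+1)^{2s}$ colors so that distinct nodes of the same color are more than $2s$ apart.

Process the colors in turn. Each node $k$ of the current color fixes $\tau_k$ at the smallest value that minimizes the conditional expectation of

$$\sum_{i\in\mathcal N_s(k)}a_i1_{\{i\notin S\}},$$

given the values fixed for earlier colors. Each term involves at most one variable of the current color. The conditional expectation of $\sum_{i\notin S}a_i$ therefore never increases, which proves the second claim.

The choice at $k$ depends only on weights and earlier choices in $\mathcal N_{2s}(k)$. The third claim follows with $\rho=2s(\chi+1)$. $\square$

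## B Proof of Theorem 1

With $L$ as in (3), set

$$c=1+2L(\Delta+1),\qquad\eta=\frac{\min\{\varepsilon,1\}}{2(2\gamma c+\gamma+1)}.$$

Define the scales by (5), and let $r_0=\sum_{t=0}^{T+1}(2W_t+D_t)$ and $r=r_0+3$. Since $r\ge2$, Proposition 1 applies. The argument has four parts.

**(1) Separation.** We show by induction that, before step $t$, distinct sets $A^\alpha$ are more than $\sigma_t$ apart, and each $A^\alpha$ is more than $\sigma_t$ away from the support of its own $\hat{\mathbf z}^\alpha$. This is vacuous for $t=0$.

A cluster cannot be within distance $W_t$ of two old cells, because $2W_t+D_t\le\sigma_t$. So *Grow* is well defined, and an old cell expands by at most $W_t+D_t$. Two old cells remain more than $\sigma_t-2(W_t+D_t)=W_t$ apart. A new cell is more than $W_t$ away from all old sets $A^\alpha$ and from all other clusters.

Since $\mathbf F\mathbf 0=\mathbf 0$, computing $\hat x^\alpha_t$ and $\hat y^\alpha_t$ expands the simulated support by at most $2\le W_t$. Thus, after *Query*,

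$$\operatorname{dist}(C^\alpha_t,C^\beta_t)>W_t\quad(\alpha\ne\beta),\qquad\operatorname{dist}(C^\alpha_t,\operatorname{supp}\hat{\mathbf z}^\alpha)>W_t.\tag{B.1}$$

In *Cut*, each cell expands by at most $m\sigma_{t+1}$, and $W_t-2m\sigma_{t+1}=\sigma_{t+1}$. The new input $\hat u^\alpha_t$ vanishes on $\mathcal N_{\sigma_{t+1}}(A^\alpha)$. This completes the induction.

**(2) Range.** In step $t$, a cell together with its shells extends by at most $2W_t+D_t$. The same bound applies to the distance from the anchor in the step in which the cell is founded. Hence each cell and all its shells stay in $\mathcal N_{r_0}(k_\alpha)$.

Suppose that, before step $t$, the measurements in $\mathcal N_{R_t}(i)$ determine whether $i$ lies in a cell and, if it does, that cell with its anchor, record and simulation. This holds with $R_0=0$. To update these data for $i$, it suffices to know the old cells, the set $S_t(a)$ and the measurement $y_t$ on $\mathcal N_{4r_0}(i)$. We may thus take $R_{t+1}=\max\{R_t,\rho_t\}+4r_0$. The same data determine the output at $i$, so $\bar{\mathbf K}$ is $R$-hop with $R=R_{T+1}$.

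**(3) The comparison trajectories.** Fix a trajectory $(\mathbf z,\mathbf e)$ of $\bar{\mathbf K}$. For the analysis only, perform *Grow* once more, with $t=T+1$ and weights $a_i=\|\mathbf z^i\|^p$. Denote the resulting cells by $C^\alpha$ and their union by $C$. The cells satisfy (B.1) with $W_{T+1}=6$, they lie in $\mathcal N_{r_0}(k_\alpha)$, and $C^\alpha_t\subseteq C^\alpha$ for all $t$.

Before a cell is founded, set $C^\alpha_t=\varnothing$ and let all its signals be zero. As $\mathbf K^{k_\alpha}\mathbf 0=\mathbf 0$, the relation $\mathbf U^\alpha=\mathbf K^{k_\alpha}\mathbf y^\alpha$ then holds on all of $[0,T]$.

Let $\tilde y_t=\sum_\alpha y_t1_{C^\alpha_t}$ and $\tilde{\mathbf z}=(\mathbf x;\tilde{\mathbf y};\mathbf u)$. Every cluster belongs to a cell, so Proposition 2 gives

$$\|\mathbf z-\tilde{\mathbf z}\|\le\eta\|\mathbf z\|,\qquad\|\mathbf z1_{V\setminus C}\|\le\eta\|\mathbf z\|.\tag{B.2}$$

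The sets $B^\alpha=\mathcal N_2(C^\alpha)$ are disjoint, and $B^\alpha$ is more than $4$ away from the support of $\hat{\mathbf z}^\alpha$. Define

$$\mathbf z^\alpha=\tilde{\mathbf z}1_{B^\alpha}+\hat{\mathbf z}^\alpha.$$

The measurement component of $\mathbf z^\alpha$ is exactly the record $\mathbf y^\alpha$. By Algorithm 1 and Proposition 1,

$$\mathbf K^{k_\alpha}\mathbf y^\alpha=\mathbf u^{\mathrm o}1_{B^\alpha}+\mathbf b^\alpha+\hat{\mathbf u}^\alpha,\qquad\mathbf F\mathbf z^\alpha=\mathbf F(\mathbf z1_{B^\alpha})+(\hat{\mathbf x}^\alpha;\hat{\mathbf y}^\alpha).$$

Here we used that $\mathbf F$ ignores the measurement component. By (2), the disturbance that produces $\mathbf z^\alpha$ under $\mathbf K^{k_\alpha}$ is

$$\mathbf e^\alpha=\mathbf e1_{B^\alpha}+(\tilde{\mathbf z}-\mathbf z)1_{B^\alpha}+(\mathbf g^\alpha;-\mathbf b^\alpha),\tag{B.3}$$

where $\mathbf g^\alpha=(\mathbf F\mathbf z)1_{B^\alpha}-\mathbf F(\mathbf z1_{B^\alpha})$.

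The signal $\mathbf g^\alpha$ vanishes at $i$ unless $\mathcal N(i)$ meets both $B^\alpha$ and its complement. In that case $\operatorname{dist}(i,C^\alpha)\in\{2,3\}$. It follows that $\mathbf e^\alpha$ is supported in $\mathcal N_r(k_\alpha)$, and therefore $\|\mathbf z^\alpha\|\le\gamma\|\mathbf e^\alpha\|$.

**(4) Estimates.** The cells are more than $6$ apart. A node $i$ is thus at distance $2$ or $3$ from at most one of them, and then $\mathcal N(i)\subseteq V\setminus C$. By (3) and (B.2),

$$|||\mathbf g^\bullet|||\le2L(\Delta+1)\eta\|\mathbf z\|.$$

The $m$ shells are disjoint, and $\mathbf U^\alpha$ is the difference of the input components of $\mathbf z^\alpha$ and $\mathbf e^\alpha$. Hence

$$\|\mathbf b^\alpha\|\le\eta\|\mathbf U^\alpha\|\le\eta(\gamma+1)\|\mathbf e^\alpha\|.$$

Write $\mathcal E=|||\mathbf e^\bullet|||$. From (B.3) and the disjointness of the $B^\alpha$,

$$|||\mathbf e^\bullet|||_J\le\|\mathbf e\|_J+c\eta\|\mathbf z\|+\eta(\gamma+1)\mathcal E.\tag{B.4}$$

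Since $\mathbf z^\alpha=\tilde{\mathbf z}$ on $B^\alpha$, (B.2) also gives

$$\|\mathbf z\|_J\le|||\mathbf z^\bullet|||_J+2\eta\|\mathbf z\|.\tag{B.5}$$

Take $J=[0,T]$. As $\eta\le1/4$, (B.5) yields $\|\mathbf z\|\le2\gamma\mathcal E$. The last two terms of (B.4) then add up to at most $\frac12\min\{\varepsilon,1\}\mathcal E$, so $\mathcal E\le2\|\mathbf e\|$. These two terms are consequently at most $\varepsilon\|\mathbf e\|$ in total. The last term of (B.5) is at most $8\eta\gamma\|\mathbf e\|\le\varepsilon\|\mathbf e\|$. This proves (4). $\square$

## C Proof of Proposition 3

Let $\delta=1/(4\gamma(2\gamma+1))$. Choose integers $\ell$ and $n$ with $\ell-1\ge\delta^{-p}$ and $(1+\delta^p)^n\ge\delta^{-p}$. Set $T=(n+1)\ell$, and let $I_k=[k\ell,(k+1)\ell)$ for $0\le k\le n$.

**(1) The controller.** Run the given controller $\mathbf K$ and monitor $a_k=\|(\mathbf y;\mathbf u^{\mathrm o})\|^p_{I_k}$. Let $k$ be the first index in $\{1,\dots,n\}$ such that

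$$a_k\le\delta^p(a_0+\dots+a_{k-1}).$$

From time $\tau=(k+1)\ell$ on, apply $\mathbf K(\mathbf y1_{\ge\tau})$. We call this a *reset*. If there is no such index, keep running $\mathbf K$, and put $k=0$ and $\tau=T+1$.

**(2) A quiet window.** Before time $\tau$ the loop is that of $\mathbf K$. Thus $\|\mathbf z\|_{[0,\tau)}\le\gamma\|\mathbf e\|$ and $\|(\mathbf y;\mathbf u^{\mathrm o})\|_{[0,\tau)}\le(\gamma+1)\|\mathbf e\|$. Without a reset, $a_0+\dots+a_n\ge(1+\delta^p)^na_0\ge\delta^{-p}a_0$. In both cases, therefore,

$$a_k^{1/p}\le\delta(\gamma+1)\|\mathbf e\|.$$

By the choice of $\ell$, there is also a time $s\in I_k\setminus\{0\}$ with $\|x_s\|\le\delta\gamma\|\mathbf e\|$.

**(3) A comparison trajectory.** Let $\mathbf z'=(\mathbf x1_{\ge s};\mathbf y';\mathbf u1_{\ge s})$, where $\mathbf y'=\mathbf y1_{\ge\tau}$ if there is a reset and $\mathbf y'=\mathbf y$ otherwise. Let $\mathbf e'$ be the disturbance that produces $\mathbf z'$ under $\mathbf K$. We compute it from (2), using $\mathbf F\mathbf 0=\mathbf 0$ and $\mathbf K\mathbf 0=\mathbf 0$.

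- The component $w'_t$ equals $0$ for $t<s$, $x_s$ for $t=s$, and $w_t$ for $t>s$.
- With a reset, $(v'_t;d'_t)$ equals $0$ for $t<s$, $(v_t-y_t;\,d_t+u^{\mathrm o}_t)$ for $s\le t<\tau$, and $(v_t;d_t)$ for $t\ge\tau$.
- Without a reset, $(v'_t;d'_t)$ equals $(y_t;-u^{\mathrm o}_t)$ for $t<s$, and $(v_t;d_t)$ for $t\ge s$.

The terms $y_t$ and $u^{\mathrm o}_t$ occur only for $t\in I_k$. Hence

$$\|\mathbf z'\|\le\gamma\big(\|\mathbf e\|_{[1,T]}+\|x_s\|+a_k^{1/p}\big)\le\gamma\|\mathbf e\|_{[1,T]}+\tfrac14\|\mathbf e\|.$$

In both cases $z'_T=z_T$, which proves the second inequality in (6). Also $\mathbf z'=\mathbf z$ on $[\tau,T]$, so $\|\mathbf z\|\le(2\gamma+\frac14)\|\mathbf e\|\le3\gamma\|\mathbf e\|$. $\square$

## D Proof of Theorem 2

For a time $t_0$, the *shifted network* has maps $f_{t_0+t}$ and $h_{t_0+t}$, with its first state map replaced by zero. Feeding $t_0$ initial zeros to the given controller yields a controller with gain $\gamma$ for the shifted network. Indeed, its trajectories, padded with zeros, are trajectories of the original loop.

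For each $t_0=kT$, apply Proposition 3. Then apply Theorem 1 with gain $3\gamma$ and $\varepsilon=1/(12\gamma)$, using the controller from Proposition 3 on every patch. By (4), (6) and Minkowski's inequality, we obtain an $R$-hop controller whose trajectories on $[0,T]$ satisfy

$$
\begin{aligned}
\|\mathbf z\|&\le\big(3\gamma(1+\varepsilon)+\varepsilon\big)\|\mathbf e\|\le4\gamma\|\mathbf e\|,\\
\|z_T\|&\le\big(\tfrac14(1+\varepsilon)+\gamma\varepsilon+\varepsilon\big)\|\mathbf e\|+\gamma\|\mathbf e\|_{[1,T]}\le\tfrac12\|\mathbf e\|+\gamma\|\mathbf e\|_{[1,T]}.
\end{aligned}\tag{D.1}
$$

Use this controller on the block $J_k$. For a time-invariant network, the same controller serves on every block.

Let $\zeta_k=x_{kT}-w_{kT}$, so that $\zeta_0=0$. On $J_k$, the shifted network is driven by $\mathbf e$ with $\zeta_k$ added to its first state disturbance. Extend this disturbance by zero at local time $T$. The state at that time is then $\zeta_{k+1}$, and (D.1) gives

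$$\|\mathbf z\|_{J_k}\le4\gamma\big(\|\zeta_k\|+\|\mathbf e\|_{J_k}\big),\qquad\|\zeta_{k+1}\|\le\tfrac12\|\zeta_k\|+\tfrac32\gamma\|\mathbf e\|_{J_k}.$$

Thus $\|\zeta_k\|\le3\gamma\sum_{j<k}2^{j-k}\|\mathbf e\|_{J_j}$, which proves (7) for $A=V$. Young's inequality then gives the gain $24\gamma^2$.

The maps $f$ and $h$ have range $1$, and the controller has range $R$. By induction, $z^i_t$ depends only on those $e^l_s$ with $\operatorname{dist}(i,l)\le(R+2)(t-s+1)$. We may therefore set $\mathbf e$ to zero outside $\mathcal N_{\kappa(k-j+1)}(A)$ on each $J_j$, $j\le k$, without changing $\mathbf z1_A$ on $J_k$. Applying the case $A=V$ to this modified disturbance proves (7). $\square$

## E Proof of Theorem 3

**(1) The network.** Label the path $(1,1),\dots,(1,n),(2,n),\dots,(2,1)$. Node $(\nu,k)$ has scalar states $q,a,b,c$, a scalar input $u$, and the measurement $y=a+v$.

Say that $(a^1,a^2,u^1,u^2)$ *obeys the rule* if

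$$\operatorname{sgn}u^1\operatorname{sgn}u^2=-1\iff a^1<0\text{ and }a^2<0.$$

Let $\lambda$ be zero on such quadruples, and the smallest of the four absolute values on all others. This function is piecewise linear and $1$-Lipschitz in the maximum norm.

Writing $+$ for the next time step and omitting $\mathbf w$, the dynamics are

$$
\begin{aligned}
&(q^{\nu,k})^+=0,\qquad(a^{\nu,1})^+=Mq^{\nu,1},\qquad(b^{\nu,1})^+=0,\\
&(a^{\nu,k})^+=\psi\big(2a^{\nu,k-1},M|q^{\nu,k}|\big),\qquad(b^{\nu,k})^+=u^{\nu,k-1}\qquad(k\ge2),\\
&(c^{\nu,k})^+=M\big||u^{\nu,k}|-|a^{\nu,k}|\big|+M\max\{0,-\psi(u^{\nu,k},b^{\nu,k})\}.
\end{aligned}
$$

At node $(1,n)$, add $M\lambda(a^{1,n},a^{2,n},u^{1,n},u^{2,n})$ to the update of $c$.

**(2) A centralized controller.** Apply $\beta^{\nu,k}_t|y^{\nu,k}_t|$ at node $(\nu,k)$, with signs chosen so that $(y^{1,k}_t,y^{2,k}_t,\beta^{1,k}_t,\beta^{2,k}_t)$ obeys the rule. If $k=1$ or $t=0$, take $\beta^{1,k}_t=1$. Otherwise, copy the pair of signs used at position $k-1$ and time $t-1$ whenever this obeys the rule. If it does not, then $\operatorname{sgn}y^{\nu,k}_t\ne\operatorname{sgn}y^{\nu,k-1}_{t-1}$ for some $\nu$, and we reverse the copied sign for one such $\nu$.

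The signal $q$ is a component of $\mathbf w$, and $|a^+|\le M|q|+|w|$. Hence $q,a,y,u,b$ have norm $O(M)\|\mathbf e\|$. It remains to bound the three terms driving $c$.

- One has $\big||u|-|a|\big|\le|d|+|v|$.
- The function $\lambda$ vanishes at the measurements and controller outputs. Its actual value is therefore bounded by the four corresponding entries of $\mathbf v$ and $\mathbf d$.
- If $k=1$ or $t=0$, then $b$ is an entry of $\mathbf w$, which bounds $\max\{0,-\psi(u,b)\}$. Otherwise, up to two entries of $\mathbf d$ and one of $\mathbf w$, this term is zero unless the sign was reversed, in which case it is $\min\{|y^{\nu,k}_t|,|y^{\nu,k-1}_{t-1}|\}$. These two measurements have different signs, while the noise-free update of $a$ cannot cross zero. So the minimum is bounded by two entries of $\mathbf v$ and one of $\mathbf w$.

Each entry of $\mathbf e$ is used a bounded number of times. The gain is therefore at most $CM$, with $C$ an absolute constant.

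**(3) The lower bound.** Given signs $s_1,s_2$, use $\mathbf w$ to set

$$q^{\nu,k}_{k-1}=s_\nu2^{k-1}/M,\qquad k=1,\dots,n,$$

and apply no other disturbance. Then $a^{\nu,k}_k=s_\nu2^{k-1}$. Write $u^\nu_k$ for $u^{\nu,k}_k$.

All measurements vanish at time $0$, and at time $1$ only those of the two end nodes are nonzero. Since $R<2n-1$, the input $u^\nu_1$ depends only on $s_\nu$. The product of $\operatorname{sgn}u^1_1\operatorname{sgn}u^2_1$ over the four choices of $(s_1,s_2)$ is thus $+1$, whereas the rule would make it $-1$. Fix a choice for which the rule fails.

Let $k$ be the first index at which one of the following occurs:

- (i) $|u^\nu_k|<2^{k-2}$ for some $\nu$;
- (ii) $k\ge2$ and $u^\nu_ku^\nu_{k-1}<0$ for some $\nu$;
- (iii) $k=n$.

In case (i), $c^{\nu,k}_{k+1}\ge M2^{k-2}$. If (ii) holds but not (i), then $c^{\nu,k}_{k+1}\ge M2^{k-3}$. If only (iii) holds, the signs have never changed and the rule still fails, so $c^{1,n}_{n+1}\ge M2^{n-2}$.

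These values do not depend on the entries of $q$ after time $k-1$, so we set those entries to zero. The remaining disturbance has norm at most $2^{k+1}/M$, and its response has norm at least $M2^{k-3}$. The ratio is at least $M^2/16$. $\square$

## F Proof of Theorem 4

Let $\gamma'=\gamma+\varepsilon/2$. Choose $T$ so large that $\theta=(\gamma'+1)T^{-1/p}$ satisfies $\theta<1$ and

$$\gamma'\Big(1+\frac{3\theta}{1-\theta}\Big)\le\gamma+\varepsilon.$$

By Corollary 1, each shifted network of Appendix D has an $R$-hop controller with gain $\gamma'$ on $[0,T]$. Let $t_0=0$, and let the increments $t_{k+1}-t_k$ be independent and uniform on $\{1,\dots,T\}$. On $[t_k,t_{k+1})$, use the controller for the shift $t_k$.

Fix $\mathbf e$ with finite norm and put $\zeta_k=x_{t_k}-w_{t_k}$, so that $\zeta_0=0$. Given $t_0,\dots,t_k$, the state $\mathbf x'$ that would result on $[t_k,t_k+T]$ without a further restart is determined. Also $\zeta_{k+1}=x'_{t_{k+1}}-w_{t_{k+1}}$. Therefore

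$$\mathbb E\big[\|\zeta_{k+1}\|^p\,\big|\,t_0,\dots,t_k\big]=\frac1T\|\mathbf x'-\mathbf w\|^p_{(t_k,t_k+T]}\le\theta^p\big(\|\zeta_k\|+\|\mathbf e\|_{[t_k,t_k+T]}\big)^p.\tag{F.1}$$

The sum of $j$ increments is at most $T$ with probability $\binom TjT^{-j}$. Condition on the first restart in a window $[t-T,t]$. The expected number of restarts in that window is then at most $\sum_j\binom TjT^{-j}<3$. Hence

$$\mathbb E\sum_k\|\mathbf e\|^p_{[t_k,t_k+T]}\le3\|\mathbf e\|^p.$$

Let $Z_n=(\mathbb E\sum_{k\le n}\|\zeta_k\|^p)^{1/p}$, which is finite because it involves finitely many outcomes. Summing (F.1) and using Minkowski's inequality gives $Z_n\le\theta(Z_n+3\|\mathbf e\|)$. Thus $Z_n\le3\theta\|\mathbf e\|/(1-\theta)$ for every $n$.

Finally,

$$\|\mathbf z\|_{[t_k,t_{k+1})}\le\gamma'\big(\|\zeta_k\|+\|\mathbf e\|_{[t_k,t_{k+1})}\big).$$

These intervals partition time, so $(\mathbb E\|\mathbf z\|^p)^{1/p}\le\gamma'(\sup_nZ_n+\|\mathbf e\|)\le(\gamma+\varepsilon)\|\mathbf e\|$. $\square$

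## G Proof of Proposition 4

**(1) A centralized controller.** The map $h$ is Lipschitz with constant $\Lambda=2(\Delta+1)$. It satisfies $\|h(x)\|\ge\|x\|$, because $\psi(a,a)=|a|$. We may therefore let $u^{\mathrm o}_t$ be a minimizer of $\|y_t-h(\cdot)\|$. Comparison with the candidate $x_t$ gives $\|h(u^{\mathrm o}_t)-h(x_t)\|\le2\|v_t\|$. Consequently,

$$
\begin{aligned}
\|x_{t+1}\|&\le\tfrac12\|x_t\|+M\big(2\|v_t\|+\Lambda\|d_t\|\big)+\|w_{t+1}\|,\\
\|y_t\|&\le\Lambda\|x_t\|+\|v_t\|,\\
\|u_t\|&\le\Lambda\|x_t\|+2\|v_t\|+\|d_t\|.
\end{aligned}
$$

This proves the first claim.

**(2) A logarithmic potential.** For the second claim, we may assume that $E\ne\varnothing$. Isolated nodes receive no disturbance and are ignored; for them we take $\xi_i$ to be the point mass at $i$.

Let $\mu$ be a strictly positive probability vector on $E$, and let $\pi_i=\frac12\sum_{j:\,ij\in E}\mu_{ij}$. Draw independent uniform signs $s_i$, independently of the seed. Set $x^i_0=s_i\pi_i^{1/p}$ and apply no other disturbance. Then $\|\mathbf e\|=1$.

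By (8), each $x^i_t$ keeps the sign $s_i$, and $|x^i_{t+1}|\ge\frac12|x^i_t|$. Put $g^i_t=s_i\operatorname{sgn}u^i_t$, and let $E_t$ be the set of edges $ij$ with $g^i_t\ne g^j_t$. On such an edge,

$$|\psi(x^i_t,x^j_t)-\psi(u^i_t,u^j_t)|\ge\min\{|x^i_t|,|x^j_t|\}.$$

The endpoint with the smaller absolute value is therefore multiplied by $M+\frac12$. The nodes amplified in this way have total $\pi$-weight at least $\mu(E_t)/2$. Hence

$$-n+\tfrac12\log_2(2M+1)\sum_{t<n}\mu(E_t)\le\sum_i\pi_i\log_2\frac{|x^i_n|}{|x^i_0|}\le\log_2\|x_n\|.$$

The last step uses the concavity of the logarithm and $|x^i_0|^p=\pi_i$. By concavity again, $\mathbb E\log_2\|x_n\|\le\log_2\bar\gamma\le n$. So there are a time $t<n$ and a value of the seed for which

$$\sum_{ij\in E}\mu_{ij}\,\mathbb P_s\big(g^i_t\ne g^j_t\big)\le\frac4{\log_2(2M+1)}.\tag{G.1}$$

Fix them, and write $g^i=g^i_t$.

**(3) From signs to probability vectors.** We have $h(-x)=h(x)$ and $f(-x,u)=-f(x,u)$. Reversing all the $s_i$ thus leaves $\mathbf y$ and $\mathbf u$ unchanged. Each $g^i$ is therefore an odd function of $s$, and has mean zero.

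By induction on time, $x^i_t$ depends only on the signs within distance $(R+2)t$ of $i$, and $u^i_t$ only on those within distance $(R+2)t+R+1$. So $g^i$ depends only on the signs in $\mathcal N_{(R+2)n}(i)$.

Expand $g^i(s)=\sum_{A\ne\varnothing}\hat g^i(A)\prod_{k\in A}s_k$, and define

$$\xi_i(k)=\sum_{A\ni k}\frac{\hat g^i(A)^2}{|A|}.$$

By Parseval's identity, $\xi_i$ is a probability vector. It is supported in $\mathcal N_{(R+2)n}(i)$. The Cauchy–Schwarz inequality gives

$$\|\xi_i-\xi_j\|_1\le\sum_A\big|\hat g^i(A)^2-\hat g^j(A)^2\big|\le\|g^i-g^j\|_{L^2}\|g^i+g^j\|_{L^2}\le4\sqrt{\mathbb P_s(g^i\ne g^j)}.$$

Together with (G.1) and Jensen's inequality, this yields

$$\sum_{ij\in E}\mu_{ij}\|\xi_i-\xi_j\|_1\le\varepsilon_M.\tag{G.2}$$

**(4) One family for all edges.** The families $\xi$ with the prescribed supports form a compact convex set that does not depend on $\mu$. The left side of (G.2) is continuous, convex in $\xi$ and linear in $\mu$. Its minimum over $\xi$ is at most $\varepsilon_M$ for every strictly positive $\mu$, and hence for every probability vector $\mu$ by continuity. The minimax theorem provides a single family $\xi$ that satisfies (G.2) for all $\mu$. Taking $\mu$ to be a point mass proves the claim for each edge. $\square$
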